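# How Fast May the Dither Be? Sharp Frequency Windows for Model-Free Tracking with Non-Commuting Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The dither controller of Wang, Tan and Pu makes an unknown single-input plant track a reference. Once its gain and amplitude are suitably fixed, every sufficiently high frequency will do. This paper asks whether faster dither remains harmless when there are several inputs whose vector fields need not commute. The plants considered are smooth, square and minimum phase, with an invertible input–output gain whose condition number is bounded for bounded outputs. Each input carries one sinusoid of amplitude $a$, and the relative frequencies are distinct.

We prove that arbitrarily fast dither is admissible for all such plants if and only if the relative frequencies are Diophantine, with exact resonances allowed, and every resonance satisfies a phase condition. Thus $(\cos\omega t,\cos2\omega t)$ is admissible. The dither $(\sin\omega t,\sin2\omega t)$ has the same averaged system, but for large $\omega$ it fails on an explicit three-state plant from every initial condition. More precisely, two resonance orders $N_\pm\ge3$ determine a window
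$$a^{-N_-/(N_--1)}\lesssim\omega\lesssim a^{-N_+}$$
in which semiglobal practical exponential tracking holds for large gain and small $a$. An infinite order may be used here when the frequencies are Diophantine. Neither exponent can be improved over the plant class.

## 1 Introduction

Dither allows a controller to find a descent direction from measurements of a cost alone. Wang, Tan and Pu [1] used it to track time-varying references with unknown single-input plants of relative degree one. Their tuning rule is to fix the gain and the amplitude $a$, and then take the frequency $\omega$ large enough. As in vibrational control [2], the analysis removes an input term of size $a\omega$ by moving with the flow that it generates. With one input, this flow is automatically periodic. The closest multi-input result, due to Suttner and Dashkovskiy [3], secures periodicity by assuming that the input vector fields commute.

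Lie bracket approximations allow non-commuting fields, but they shrink the amplitude as the frequency grows. The scaling $a\sim\omega^{-1/2}$ is used in [4,5]. Other powers are treated by higher-order averaging, under conditions on iterated integrals or resonances [6–8]. These results do not cover fixed $a$ and $\omega\to\infty$, where brackets of every length matter.

This raises a question about the tuning rule of [1]: *without commutativity, which frequencies are admissible at a given amplitude?* We answer it for the direct multi-input version of that controller. Theorem 1 gives a window of admissible frequencies, and Theorem 2 shows that both of its exponents are optimal. Corollary 1 characterises the sinusoidal dithers whose window has no upper end. For these dithers, the commutativity hypothesis is not needed. To our knowledge, neither the window nor the characterisation has appeared before.

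Several ingredients are classical. Resonant sinusoids generate motion along brackets [9]. Time-reversal symmetry forbids such motion, as in the scallop theorem [10] and the theory of ratchets [11]. Our small-divisor step is of the kind studied in reversible KAM theory (see [12]), and we derive it from the Nash–Moser theorem [13]. Small divisors have also guided the choice of probing frequencies in static extremum seeking [14].

**Notation:** Smooth means $C^\infty$. We write $|l|_1=\sum_i|l_i|$, $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$ and $[Y,V]=DV\,Y-DY\,V$. A subscript on a matrix selects a column. Sine and cosine act on vectors componentwise, and $\mathbf 1=(1,\dots,1)$.

## 2 Problem Setting

The plant is
$$\dot x=f(x)+G(x)u,\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. The maps $f$, $G=(g_1,\dots,g_m)$ and $h$ are smooth and unknown. Put $\ell=Dh\,f$ and $B=Dh\,G$, so that $\dot y=\ell+Bu$.

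**Assumption 1.** The matrix $B(x)$ is invertible for every $x$, and $\|B\|\,\|B^{-1}\|$ is bounded on each set $\{|h|\le\mu\}$. △

When the $g_i$ do not commute, the internal state may be driven by $\dot y$ as well as by $y$. We therefore state the minimum-phase condition in the spirit of output–input stability [15].

**Assumption 2.** There are $\beta\in\mathcal{KL}$ and a nondecreasing $\gamma\ge0$ with the following property. If a trajectory with continuous input satisfies $|y|\le\mu$ on $[t_0,t]$ and
$$\int_{t_1}^{t_2}|\dot y|\le\mu(1+t_2-t_1)\qquad(t_0\le t_1\le t_2\le t),\tag{2}$$
then $|x(t)|\le\beta(|x(t_0)|,t-t_0)+\gamma(\mu)$. △

**Remark 1.** No definiteness is imposed on $B$, and $\gamma(0)>0$ is allowed. For $m=1$ the condition number equals one, and the Lyapunov hypothesis of [1] implies Assumption 2. Every smooth plant of [1] is therefore covered.

**Assumption 3.** The reference $y_d$ is absolutely continuous, with $|y_d|\le R$ and $|\dot y_d|\le D$ almost everywhere. △

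**Control objective.** Let $e=y-y_d$, and let $\Delta,\rho,\delta>0$ be given. Every closed-loop solution that starts in the ball of radius $\Delta$, at any time $t_0\ge0$, must exist for all $t\ge t_0$, remain bounded, and satisfy
$$|e(t)|\le \mathrm e^{-\rho(t-t_0)}|e(t_0)|+\delta .\tag{3}$$

## 3 Main Result

### 3.1 Controller Design

Fix $\lambda>0$, phases $\phi\in\mathbb R^m$, and a vector $k$ of pairwise distinct positive relative frequencies. Put
$$p(\theta)=\cos(k\theta+\phi),\qquad q(\theta)=\sin(k\theta+\phi).$$
The controller measures only the scalar $J=|e|^2$:
$$\dot{\hat v}=-KJ\,p(\omega t),\qquad v=\hat v+a\,p(\omega t),\qquad u=\dot v+\lambda v.\tag{4}$$
Its effective gain is $\kappa=Ka/2$. The controller of [1] is the case $m=k=1$, $\phi=-\pi/2$.

A *resonance* is a vector $l\in\mathbb Z^m$ with $l\cdot k=0$. With $\inf\emptyset=\infty$, define
$$N(\phi)=\inf\{|l|_1:\ l\in\mathbb Z^m,\ l\cdot k=0,\ l\cdot\phi\notin\pi\mathbb Z\},$$
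and set
$$N_+=N(\phi),\qquad N_-=N(\phi-\tfrac\pi2\mathbf 1).$$
These are the resonance orders of $p$ and $q$. Both are at least $3$, because the $k_i$ are distinct and positive.

We call $k$ *Diophantine* if there are $c,\tau>0$ such that
$$|l\cdot k|\ge c\,|l|_1^{-\tau}\qquad\text{for all }l\in\mathbb Z^m\text{ with }l\cdot k\ne0 .$$
All integer vectors and almost all real vectors are Diophantine.

### 3.2 Tracking Guarantee

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $r_\pm\in\{3,4,\dots,\infty\}$ satisfy $r_\pm\le N_\pm$, where the value $\infty$ is allowed only if $k$ is Diophantine. For any $\Delta,\rho,\delta>0$ there is $\kappa^*$ such that, for every $\kappa\ge\kappa^*$, there are $a^*,c_-,c_+>0$ for which (4) meets the control objective whenever $0<a\le a^*$ and*
$$c_-\,a^{-r_-/(r_--1)}\le\omega\le c_+\,a^{-r_+}.\tag{5}$$
*For $r_-=\infty$ the lower bound is $c_-/a$. For $r_+=\infty$ there is no upper bound.* □

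**Proof:** See Appendix A.

**Remark 2.** The closed loop carries two oscillations, of sizes $a$ and $\varepsilon=K/\omega$. Their interaction produces the gradient term, of size $\omega a\varepsilon=2\kappa$. Each can also rectify itself, which produces drifts of sizes $\omega a^{N_+}$ and $\omega\varepsilon^{N_-}$. The window (5) keeps these two drifts small.

### 3.3 Sharpness of the Guarantee

**Theorem 2.** *Each plant below depends only on $(k,\phi)$, satisfies Assumptions 1–2, and has globally asymptotically stable zero dynamics. In (a) and (b), the numbers $\kappa,M,\bar a>0$ and the reference satisfying Assumption 3 are arbitrary.*

*(a) If $N_+<\infty$, there is a real-analytic plant with the following property. For some $C>0$, if $0<a\le\bar a$ and $\omega\ge Ca^{-N_+}$, then no closed-loop solution satisfies $|e(t)|\le M$ for all large $t$.*

*(b) If $k$ is not Diophantine, there is a smooth plant with the following property. For every $a>0$ and all sufficiently large $\omega$, no closed-loop solution satisfies $|e(t)|\le M$ for all large $t$.*

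*(c) There are a smooth plant and $\delta>0$ with the following property. Let $y_d=0$, $\Delta=3$ and $\rho>0$. For every $\kappa>0$ there are $a^*,c>0$ such that the control objective fails whenever $0<a\le a^*$ and $0<\omega\le c\,a^{-N_-/(N_--1)}$. The exponent is read as $-1$ when $N_-=\infty$.* □

**Proof:** See Appendix D.

**Corollary 1.** *The following are equivalent.*

1. *For every plant and reference satisfying Assumptions 1–3, and all $\Delta,\rho,\delta>0$, some pair $(\kappa,a)$ meets the control objective at all sufficiently large $\omega$.*
2. *The vector $k$ is Diophantine, and $l\cdot\phi\in\pi\mathbb Z$ for every resonance $l$.*

**Proof:** For sufficiency, use Theorem 1 with $r_+=\infty$ and $r_-=3$. For necessity, use Theorem 2(a,b) with $M>\delta$. ∎

**Remark 3.** Sharpness refers to the plant class; a particular plant may tolerate a larger window. Unlike [1], we assume $C^\infty$ data and let $a^*$ depend on $\kappa$. If $k$ is not Diophantine and an order $N_\pm$ is infinite, Theorem 1 applies with every finite $r_\pm$ on that side, but we do not locate that end of the window exactly.

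## 4 Illustrative Examples

### 4.1 Frequency Windows

The windows below hold up to constants, and every displayed exponent is optimal.

| Dither $p(\theta)$ | $N_-$ | $N_+$ | Window |
|---|---|---|---|
| $\sin\theta$, as in [1] | $\infty$ | $\infty$ | $a^{-1}\lesssim\omega$ |
| $(\sin\theta,\sin2\theta)$ | $\infty$ | $3$ | $a^{-1}\lesssim\omega\lesssim a^{-3}$ |
| $(\cos\theta,\cos2\theta)$ | $3$ | $\infty$ | $a^{-3/2}\lesssim\omega$ |
| $(\sin\theta,\sin3\theta)$ | $\infty$ | $\infty$ | $a^{-1}\lesssim\omega$ |
| $(\sin\theta,\cos3\theta)$ | $4$ | $4$ | $a^{-4/3}\lesssim\omega\lesssim a^{-4}$ |
| $(\sin2\theta,\sin3\theta)$ | $\infty$ | $5$ | $a^{-1}\lesssim\omega\lesssim a^{-5}$ |
| $(\sin\theta,\sin\sqrt2\theta)$ | $\infty$ | $\infty$ | $a^{-1}\lesssim\omega$ |

The first row quantifies the threshold $\omega^*$ of [1]. If $\sqrt2$ is replaced by a positive Liouville number, the window acquires an upper end for some plant, although there is no nonzero resonance.

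For integer frequencies with greatest common divisor one, cosines always satisfy Corollary 1. *Sines satisfy it exactly when all the frequencies are odd.* Indeed, for sines the phase condition says that every resonance has even order. This holds if all $k_i$ are odd. If $k_i$ is even and $k_j$ is odd, the resonance with entries $l_i=k_j$, $l_j=-k_i$ has odd order.

### 4.2 A Plant That Distinguishes Sines from Cosines

For $p=(\sin\theta,\sin2\theta)$, the construction in Appendix D gives
$$\dot z=u,\qquad\dot\eta=-\frac{\eta}{\sqrt{1+\eta^2}}+\frac43z_1(z_2u_1-z_1u_2),\qquad y=\sqrt{1+\eta^2}\,z,$$
with $z\in\mathbb R^2$. Whatever $\kappa$ and $a$ are chosen, a sufficiently fast sine dither makes the error exceed any prescribed bound at arbitrarily late times, on every forward-complete solution. The cosine dither has the same averaged system (8). With suitable $\kappa$ and $a$, it achieves (3) on this plant for every large $\omega$.

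## 5 Conclusion

With non-commuting inputs, raising the dither frequency can destroy tracking. For the plant class considered, two resonance orders give the sharp exponents of the admissible window. Its upper end disappears exactly for Diophantine frequencies with phase-aligned resonances. Cosines with distinct integer frequencies always have this property.

## Appendix A. Proof of Theorem 1

The proof rests on three lemmas. The first replaces the flow transformation of [1]. The second compares the closed loop with an averaged system, and the third analyses that system. Throughout, $\varepsilon=K/\omega=2\kappa/(a\omega)$ and $a^\infty=\varepsilon^\infty=0$.

### A.1 Coordinate Transformation

**Lemma 1.** *Let $3\le r\le N(\phi)$, with $r=\infty$ allowed only for Diophantine $k$. Let $Y:\mathbb R^d\to\mathbb R^{d\times m}$ be smooth, and let $\mathcal Q$ be compact. For small $a>0$ there are diffeomorphisms $\Phi_a(\theta,\cdot)$ of $\mathbb R^d$, smooth in $(\theta,\xi)$ and moving each point by $O(a)$, such that*
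$$\Phi_a=\xi+aY(\xi)p(\theta)+O(a^2),\qquad\partial_\theta\Phi_a=aY(\Phi_a)p'(\theta)+O(a^r)\tag{6}$$
*uniformly on $\mathbb R\times\mathcal Q$. The first estimate may be differentiated once in $\xi$.* □

**Proof:** See Appendix B.

### A.2 Partially Averaged System

Let $X=(x,\hat v,y_d)$, and regard $e$ and $J$ as functions of $X$. Put
$$F=\begin{bmatrix}f+\lambda G\hat v\\0\\\dot y_d(t)\end{bmatrix},\quad Y^+=\begin{bmatrix}G\\0\\0\end{bmatrix},\quad\tilde G=\begin{bmatrix}G\\I\\0\end{bmatrix},\quad V=-J\tilde G.$$
The closed loop is
$$\dot X=F+a\omega Y^+p'(\omega t)+KVp(\omega t)+\lambda aY^+p(\omega t).\tag{7}$$
Its averaged system is
$$\dot X=\bar F(t,X):=F-2\kappa\tilde GB^\top e.\tag{8}$$

**Lemma 2.** *Let $r_\pm$ be as in Theorem 1, let $\mathcal Q$ be compact, and put*
$$\sigma=a+\varepsilon+\omega a^{r_+}+\omega\varepsilon^{r_-}.$$
*There are constants $C_0,\sigma_0>0$ independent of $\kappa$, and a constant $C$ depending on $\kappa$, with the following property. If $a,\varepsilon\le\sigma_0$ and a solution of (7) stays in $\mathcal Q$ on $[t_1,t_2]$, then*
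$$\Big|X(t_2)-X(t_1)-\int_{t_1}^{t_2}\bar F(t,X)\,dt\Big|\le C\sigma(1+t_2-t_1),\tag{9}$$
$$|X(t_2)-X(t_1)|\le C_0(a+\varepsilon)+\big(C+C_0\omega a^{r_+}+C_0\omega\varepsilon^{r_-}\big)(t_2-t_1).\tag{10}$$
□

**Proof:** We apply Lemma 1 twice on a compact neighbourhood of $\mathcal Q$.

First set $X=\Phi_a^+(\omega t,Z_1)$, using $Y^+$ and $p$. This removes the second term of (7), up to $O(\omega a^{r_+})$. Expanding with (6) and using $Ka=2\kappa$ gives
$$\dot Z_1=F+KVp+2\kappa\sum_{i,j}[Y_j^+,V_i]\,p_ip_j+O(a)+O(\omega a^{r_+}),$$
with all fields evaluated at $Z_1$. Now
$$[Y_j^+,V_i]=-2(B^\top e)_j\,\tilde G_i-J\,([g_j,g_i],0,0).$$
The last term is antisymmetric in $(i,j)$ and drops out of the sum. The bracket term therefore equals $-4\kappa\tilde Gpp^\top B^\top e$.

Next, $KVp=\varepsilon\omega Y^-q'$, where $Y_i^-=V_i/k_i$. Set $Z_1=\Phi_\varepsilon^-(\omega t,Z_2)$, using $Y^-$ and $q$. Then
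$$\dot Z_2=F-4\kappa\tilde Gpp^\top B^\top e+O(a+\varepsilon)+O(\omega a^{r_+}+\omega\varepsilon^{r_-}).$$
The maps $\Phi^\pm$ do not involve $\kappa$. Hence the constants in the last remainder and in $X-Z_2=O(a+\varepsilon)$ are independent of $\kappa$. This proves (10).

Since the $k_i$ are distinct and positive, $pp^\top-\frac12I$ has a bounded primitive $\Sigma$. Put
$$Z=Z_2+2a\varepsilon\,\tilde G\,\Sigma(\omega t)B^\top e,$$
with the fields evaluated at $Z_2$. As $2a\varepsilon\omega=4\kappa$, we obtain $\dot Z=\bar F(t,X)+O(\sigma)$ and $Z-X=O(\sigma)$. Integration gives (9). ∎

### A.3 Stability Guarantees

We may assume $\delta\le1$.

**Lemma 3.** *Suppose Assumptions 1–3 hold. There are $R_x,R_v\ge\Delta$, $E\ge1$, $T\ge\rho^{-1}\log2$, $\kappa^*$ and a compact set $\mathcal Q$ with the following properties. The set*
$$\mathcal S=\{|x|\le R_x,\ |\hat v|\le R_v,\ |e|\le E,\ |y_d|\le R\}$$
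*contains all admissible initial states. For $\kappa\ge\kappa^*$, every solution of (8) starting in $\mathcal S$ at a time $t_0$ stays in $\mathcal Q$ and satisfies*
$$|e(t)|\le\mathrm e^{-\rho(t-t_0)}|e(t_0)|+\delta/6,$$
$$|x(t_0+T)|\le R_x-1,\qquad|\hat v(t_0+T)|\le R_v-1.$$
□

**Proof:** See Appendix C.

**Proof of Theorem 1:** Fix $\kappa\ge\kappa^*$. Under (5),
$$\varepsilon\le2\kappa/c_-,\qquad\omega a^{r_+}\le c_+,\qquad\omega\varepsilon^{r_-}\le(2\kappa)^{r_-}c_-^{1-r_-},$$
and a term with infinite exponent is zero. Thus $\sigma$ can be made as small as desired by the choice of $a^*$ and $c_\pm$.

Let $X$ and $\bar X$ solve (7) and (8) from the same point of $\mathcal S$ at time $t_0$. Apply (9) on the closed unit neighbourhood of $\mathcal Q$, where $\bar F$ is Lipschitz in $X$. For small $\sigma$, Gronwall's inequality and a first-exit argument give
$$|X-\bar X|\le\tfrac12,\qquad|e-\bar e|\le\delta/6\qquad\text{on }[t_0,t_0+T],$$
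uniformly in $t_0$ and the initial point. Since $E/2+\delta/3\le E$, it follows that $X(t_0+T)\in\mathcal S$.

As in [1], we restart the comparison at the times $t_j=t_0+jT$. This proves forward completeness and boundedness, and gives
$$|e(t_j+s)|\le\mathrm e^{-\rho s}|e(t_j)|+\delta/3\qquad(0\le s\le T).$$
Because $\mathrm e^{-\rho T}\le\frac12$, induction yields $|e(t_j)|\le\mathrm e^{-\rho jT}|e(t_0)|+2\delta/3$. These two estimates imply (3). ∎

## Appendix B. Proof of Lemma 1

Modify $Y$ outside a neighbourhood of $\mathcal Q$ so that it is periodic in each coordinate. It suffices to prove (6) on all of $\mathbb R^d$ for this field. Maps that are $C^1$-close to the identity are then diffeomorphisms.

**Finite $r$.** Write $\psi=k\theta+\phi$ and $\partial_k=k\cdot\partial_\psi$. We seek
$$\Phi_a=\xi+\sum_{j=1}^{r-1}a^j\Phi_j(\psi,\xi),$$
where $\Phi_j$ is an even trigonometric polynomial in $\psi\in\mathbb T^m$ with modes $|l|_1\le j$.

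The coefficient of $a^j$ in $aY(\Phi_a)\partial_k\cos\psi$ involves only $\Phi_1,\dots,\Phi_{j-1}$. By induction it is odd and of degree at most $j$, so it equals $\sum_{|l|_1\le j}c_l(\xi)\sin(l\cdot\psi)$. Define
$$\Phi_j=-\sum_{l\cdot k\ne0}c_l(\xi)\frac{\cos(l\cdot\psi)}{l\cdot k}.$$
Each omitted mode is a resonance of order less than $N(\phi)$. Along the dither it equals $\sin(l\cdot\phi)=0$. Since $\Phi_1=Y\cos\psi$, Taylor's theorem gives (6).

**Infinite $r$.** The quotient of $\mathbb Z^m$ by the resonance lattice is torsion free. Hence $\mathbb Z^m$ has a basis $b_1,\dots,b_m$ whose last $m-s$ vectors form a basis of that lattice.

Use the angles $\vartheta_i=b_i\cdot\psi$. Along the dither, the last $m-s$ angles are constant and lie in $\pi\mathbb Z$. The others rotate with frequencies $\nu_i=b_i\cdot k$. Therefore
$$p(\theta)=P(\nu\theta+\vartheta^0)$$
for a smooth *even* map $P:\mathbb T^s\to\mathbb R^m$. Moreover, $|l\cdot\nu|\ge c'|l|_1^{-\tau}$ for all nonzero $l\in\mathbb Z^s$.

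We use the following theorem [13, Part III, Theorem 1.1.1]. *A smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space is locally invertible, with smooth tame local inverses, if its derivative is everywhere invertible and the family of inverses is smooth tame.*

Consider smooth $\mathbb R^d$-valued functions of $(\vartheta,\xi)$ on the product torus. Let $\mathcal O$ consist of those that are odd in $\vartheta$. Let $\mathcal E$ consist of those that are even in $\vartheta$ and vanish at $\vartheta=0$. Both are tame direct summands of a tame space, hence tame. Odd functions have zero mean in $\vartheta$, so Fourier series and the bound on $l\cdot\nu$ show that $\partial_\nu:\mathcal E\to\mathcal O$ has a tame inverse.

For $U\in\mathcal E$ small in $C^1$, put $\Psi(\vartheta,\xi)=(\vartheta,\xi+U(\vartheta,\xi))$ and
$$\mathcal F(U)=(\partial_\nu U)\circ\Psi^{-1}\in\mathcal O.$$
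Composition, inversion of diffeomorphisms and nonlinear differential operators are smooth tame on compact manifolds [13, Part II, §§2.2–2.3]. Hence $\mathcal F$ is smooth tame.

Let $A=I+D_\xi U$. Differentiating $\mathcal F(U)\circ\Psi=\partial_\nu U$ in $\xi$, and then in $U$, gives
$$(D\mathcal F(U)W)\circ\Psi=\partial_\nu W-(\partial_\nu A)A^{-1}W=A\,\partial_\nu(A^{-1}W).$$
For $Z\in\mathcal O$, the function $A^{-1}(Z\circ\Psi)$ is again odd. Thus $D\mathcal F(U)W=Z$ has the unique solution
$$W=A\,\partial_\nu^{-1}\big(A^{-1}(Z\circ\Psi)\big)\in\mathcal E,$$
which is smooth tame in $(U,Z)$. The theorem therefore applies.

For small $a$, set $U_a=\mathcal F^{-1}(aY\partial_\nu P)$. Then $\partial_\nu U_a=aY(\xi+U_a)\partial_\nu P$ exactly. Since $U_a$ is smooth in $a$,
$$U_a=aY(\xi)\big(P(\vartheta)-P(0)\big)+O(a^2)$$
in every $C^j$ norm. With $\tilde\xi=\xi+aY(\xi)P(0)$, the map $\Phi_a=\tilde\xi+U_a(\nu\theta+\vartheta^0,\tilde\xi)$ satisfies (6). ∎

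## Appendix C. Proof of Lemma 3

A solution of (8) is a trajectory of the plant with input $\bar u$, where
$$\bar u=-2\kappa B^\top e+\lambda\hat v=B^{-1}(\dot y-\ell),\qquad\dot{\hat v}=-\lambda\hat v+\bar u.\tag{11}$$
Choose the following constants, in order and independently of $\kappa$.

- Put $E=1+R+\max_{|x|\le\Delta}|h(x)|$. Let $\chi\ge1$ bound $\|B\|^2\|B^{-1}\|^2$ on $\{|h|\le R+E+1\}$.
- Put $\mu=2\chi(R+E+D+2)$, $R_x=\Delta+\gamma(\mu)+2$ and $R_x'=R_x+\beta(R_x,0)$.
- Let $b$ bound $\|B^{-1}\|$ and $|\ell|$ on $\{|x|\le R_x'\}$. Put $L=2b(\mu+b)/(1-\mathrm e^{-\lambda})$ and $R_v=\Delta+L+2$.

Define
$$\mathcal Q=\{|x|\le R_x',\ |\hat v|\le R_v+L+1,\ |e|\le E+1,\ |y_d|\le R\}.$$
We estimate a solution starting in $\mathcal S$ for as long as it stays in $\mathcal Q$. The constants $C$ below do not depend on $\kappa$.

Put $H=BB^\top$ and $w=\ell+\lambda B\hat v$, so that $\dot y=-2\kappa He+w$. Since $H\ge b^{-2}I$,
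$$\tfrac d{dt}|e|\le-2\kappa b^{-2}|e|+C$$
almost everywhere. For large $\kappa$ this gives the asserted bound on $e$.

To bound the length of the output path, put $\zeta=e-H^{-1}w/(2\kappa)$. Then $\dot y=-2\kappa H\zeta$, and hence
$$\zeta^\top\dot y\le-|\zeta|\,|\dot y|/\chi.$$
By (11), $|\dot x|+|\dot{\hat v}|\le C(1+|\dot y|)$. Consequently, for large $\kappa$,
$$\frac d{dt}|\zeta|\le-\frac{|\dot y|}{\chi}+D+\frac C\kappa(1+|\dot y|)\le-\frac{|\dot y|}{2\chi}+D+1.$$
For large $\kappa$ we also have $|\zeta|\le E+2$. Integration therefore gives (2) with our choice of $\mu$.

Assumption 2 and (11) now yield
$$|x(t)|\le\beta(R_x,t-t_0)+\gamma(\mu),\qquad|\hat v(t)|\le\mathrm e^{-\lambda(t-t_0)}R_v+L.$$
These bounds, and the bound on $e$, lie strictly inside those defining $\mathcal Q$. The solution therefore never leaves $\mathcal Q$. Finally, choose $T\ge\rho^{-1}\log2$ with $\beta(R_x,T)\le1$ and $\mathrm e^{-\lambda T}R_v\le1$. ∎

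## Appendix D. Proof of Theorem 2

### D.1 A Family of Minimum-Phase Plants

Let $\alpha$ be a smooth matrix function on $\mathbb R^m$ with $\alpha(z)z=0$. Consider
$$\dot z=u,\qquad\dot\eta=-\frac\eta{\langle\eta\rangle}+\alpha(z)\dot z,\qquad y=\langle\eta\rangle z.\tag{12}$$
Its zero dynamics $\dot\eta=-\eta/\langle\eta\rangle$ are globally asymptotically stable.

Here $B=\langle\eta\rangle(I+Q)$, with $Q=z\eta^\top\alpha(z)/\langle\eta\rangle^2$. We have $Q^2=0$ and $|z|\le|y|$, so Assumption 1 holds.

For Assumption 2, note that $\alpha(z)\dot y=\langle\eta\rangle\alpha(z)\dot z$. Suppose $|y|\le\mu$ and (2) holds, with $\mu\ge1$. Put $L=1+4\mu\max_{|z|\le\mu}\|\alpha(z)\|$. Whenever $|\eta|\ge L$,
$$\tfrac d{dt}|\eta|\le-\tfrac12+|\dot y|/(4\mu).$$
Therefore
$$|\eta(t)|\le\max\{L,\ |\eta(t_0)|-(t-t_0)/4\}+\tfrac14,$$
which gives Assumption 2.

The restriction $\alpha(z)z=0$ costs nothing. Given any smooth $\alpha_0$, put
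$$\alpha=\alpha_0-D\Pi,\qquad\Pi(z)=\int_0^1\alpha_0(sz)z\,ds.\tag{13}$$
Then $\alpha(z)z=0$. Along a bounded path, the integrals of $\alpha\,dz$ and $\alpha_0\,dz$ differ by a bounded amount.

### D.2 Drift Produced by a Resonance

**Lemma 4.** *Let $N=N(\phi)<\infty$. There is a row vector $\alpha$ of homogeneous polynomials of degree $N-1$, with $\alpha(z)z=0$, such that every $C^1$ path $z=\xi(t)+ap(\omega t)$ satisfies*
$$\alpha(z)\dot z=\omega a^N+\tfrac d{dt}S(\omega t,\xi,a)+\Gamma(\omega t,\xi,a)\dot\xi.\tag{14}$$
*For bounded $\xi$ and $a$, the smooth functions $S$ and $\Gamma$ obey*
$$|S|+|\partial_\theta\Gamma|\le Ca,\qquad|\partial_\xi\Gamma|\le C,\qquad|\Gamma|\le C(|z|+a).$$
□

**Proof:** Let $l$ attain $N$, with sign chosen so that some $l_j>0$. Take
$$\alpha_0(z)\,dz=z_j^{l_j-1}\prod_{i\ne j}z_i^{|l_i|}\,dz_j.$$
Then $\alpha_0(\xi+a\cos\psi)\,a\,\partial_k\cos\psi$ is an odd trigonometric polynomial whose modes $l'$ satisfy $|l_i'|\le|l_i|$. Its resonant modes of order less than $N$ vanish along the dither.

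Suppose a resonant mode $l'\ne\pm l$ had order $N$. Then $(l+l')/2$ and $(l-l')/2$ would be integer resonances of order less than $N$. Their sum is $l$, so $l\cdot\phi\in\pi\mathbb Z$, a contradiction.

Only $\pm l$ therefore contribute to the mean along the dither. That mean is
$$-2^{1-N}k_j\sin(l\cdot\phi)\,a^N\ne0,$$
independently of $\xi$. Rescale $\alpha_0$ so that the mean is $a^N$, and apply (13). Put
$$S=\int_0^\theta\big(\alpha(\xi+ap)\,ap'-a^N\big)\,d\theta',\qquad\Gamma=\alpha(\xi+ap)-\partial_\xi S.$$
Then $S$ is a homogeneous polynomial of degree $N$ in $(\xi,a)$, divisible by $a$, whose coefficients are trigonometric sums in $\theta$. The chain rule gives (14), and the bounds follow from this form of $S$. ∎

### D.3 Proof of Part (a)

We first derive bounds valid for every plant (12). Let $a\le\bar a$, and suppose $|e|\le M$ on a half-line. The constants below are independent of $a$, $\omega$ and the solution.

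We have $|z|\le|y|\le M+R$ and
$$\tfrac d{dt}(z-v)=-\lambda(z-v)+\lambda z.$$
Hence $|v|\le2(M+R)+1$ eventually. The variable $\xi=z-ap(\omega t)$ then satisfies
$$\dot\xi=-KJp+\lambda v,\qquad|\dot\xi|\le C/a.\tag{15}$$

Assume $\omega\ge C_1a^{-2}$ with $C_1$ large. Then $|u|+|\dot\eta|\le Ca\omega$. On any interval of length $2\pi/(k_1\omega)$, the variable $\xi$ changes by at most $a$, while $ap_1$ sweeps through $[-a,a]$. So $|z|\ge a/2$ somewhere in that interval, and there $\langle\eta\rangle\le2(M+R)/a$. Since $\eta$ changes by at most $Ca$ on the interval,
$$\langle\eta\rangle\le C/a\qquad\text{for all large }t.\tag{16}$$

Now take $\alpha$ from Lemma 4. By (16), $|\Gamma|\le C/\langle\eta\rangle$. Also $|\dot J|\le C\langle\eta\rangle a\omega$ and $|\dot\Gamma|\le Ca\omega$. Hence
$$|\tfrac d{dt}(J\Gamma)|\le Ca\omega.$$
Use $Kp_i=(\varepsilon/k_i)\frac d{dt}q_i(\omega t)$ and $\varepsilon a\omega=2\kappa$. An integration by parts in (15) gives
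$$\Big|\int_t^{t+T}\Gamma\dot\xi\Big|\le C(1+T).$$
Equations (12) and (14) then yield
$$\eta(t+T)-\eta(t)\ge(\omega a^{N_+}-C)T-C.$$
If $\omega a^{N_+}$ exceeds a sufficiently large constant, then $\omega\ge C_1a^{-2}$ and the right side tends to infinity with $T$. This contradicts (16). ∎

### D.4 Proof of Part (b)

Choose a maximal rationally independent subfamily $(k_i)_{i\in I}$. Every $k_j$ is a rational combination of it, so the subfamily is not Diophantine either. After relabelling, we may therefore choose vectors $l^j$ supported on $I$ with
$$l_1^j\ne0,\qquad0<|l^j\cdot k|\le L_j^{-2j},\qquad L_j:=|l^j|_1\ge2,$$
and with $L_j$ growing as fast as we please.

Fix a sequence $w^j\in\mathbb R^m$ that enters every open ball infinitely often. Put
$$A=\sum_{j\ge1}L_j^{-j}A_j,\qquad A_j(z)=\prod_{i\in I}\frac1{w_i^j+\mathrm i/L_j-z_i}.$$
Since $\|A_j\|_{C^s}\le C_sL_j^{m+s}$, the function $A$ is smooth. Identify $\mathbb C$ with $\mathbb R^2$, and define $\alpha$ by (13) from $\alpha_0\,dz=A\,dz_1$.

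Write $c_j[A]$ for the Fourier coefficient at $l^j$ of
$$\psi\mapsto\sin\psi_1\,A(\xi+a\cos\psi),\qquad\psi\in\mathbb T^I.$$
Choose the $l^j$ inductively so that $L_j\ge L_{j-1}^j$ and
$$\Big|c_j\Big[\sum_{i<j}L_i^{-i}A_i\Big]\Big|\le L_j^{-j-1}\qquad\text{whenever }|\xi|,a\le j.$$
This is possible because the partial sum is a fixed smooth function. For $j\ge m$, the terms with $i>j$ contribute at most $2L_j^{-j-1}$ to $c_j[A]$.

Fix any $\xi$ and $a>0$, and consider the infinitely many $j$ with $|w^j-\xi|\le a/2$. For each $i\in I$ write
$$\tilde w=\frac{w_i^j-\xi_i+\mathrm i/L_j}{a}=\frac{\varsigma+\varsigma^{-1}}2,\qquad\varsigma=\mathrm e^{-s+\mathrm i\vartheta},\quad s>0.$$
The real part gives $|\cos\vartheta|\le\frac12$. The imaginary part then gives $s\le\sinh s\le2/(aL_j)$. We use the expansions
$$\frac1{\tilde w-\cos\psi}=\frac{2\varsigma}{1-\varsigma^2}\sum_{l\in\mathbb Z}\varsigma^{|l|}\mathrm e^{\mathrm il\psi},\qquad\frac{\sin\psi}{\tilde w-\cos\psi}=2\sum_{l\ge1}\varsigma^l\sin l\psi.$$
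They show that each of the $|I|$ factors of $c_j[A_j]$ has modulus at least $|\varsigma|^{L_j+1}/a\ge\mathrm e^{-4/a}/a$. Hence, for some $c>0$,
$$|c_j[A]|\ge cL_j^{-j}\qquad\text{for infinitely many }j.\tag{17}$$

It follows that, for every $\xi$, $a>0$ and $\psi^0$,
$$\int_0^\theta\alpha(z)\,dz\ \text{ is unbounded for }\theta\ge0\text{ along }z=\xi+a\cos(k\theta+\psi^0).\tag{18}$$
Indeed, otherwise the quasi-periodic function $\sin\psi_1\,A(\xi+a\cos\psi)$, with $\psi=k\theta+\psi^0$, would have a bounded primitive. The frequencies indexed by $I$ are rationally independent, so its Fourier coefficients are time averages against $\mathrm e^{-\mathrm il^j\cdot\psi}$. Integration by parts would give $|c_j[A]|\le C|l^j\cdot k|\le CL_j^{-2j}$, contradicting (17).

Now fix $a$. Suppose that, along a sequence $\omega_j\to\infty$, there are solutions with $|e|\le M$ on a half-line. Choose times $t_j$ after which (15) and (16) hold. Pass to a subsequence along which $\xi(t_j)$ converges and $k\omega_jt_j+\phi$ converges modulo $2\pi$.

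By (12) and (15), for each fixed $\theta$ the increment $\eta(t_j+\theta/\omega_j)-\eta(t_j)$ converges to an integral of the form (18). By (16), that integral is bounded independently of $\theta$. This is a contradiction. ∎

### D.5 Proof of Part (c)

Let $N=N_-$. Take $\alpha$ from Lemma 4 applied to $q$, or $\alpha=0$ if $N=\infty$. In (12), replace the first equation by
$$\dot z=-b(y)\operatorname{diag}(k)\,u,$$
where $b>0$ is smooth and $b(y)=|y|^{-2}$ for $|y|\ge1$. This input transformation preserves Assumptions 1–2 and the zero dynamics.

Let $y_d=0$, $z^0=(2,0,\dots,0)$ and
$$\mathcal Q=\{1\le|z|\le3,\ |\eta|\le2,\ |\hat v|\le1,\ y_d=0\}.$$
On $\mathcal Q$ we have $bJ=1$, and therefore
$$z=\xi+\varepsilon q(\omega t),\qquad\dot\xi=-b\operatorname{diag}(k)\big(a\omega p'(\omega t)+\lambda v\big).\tag{19}$$
Take $a,c\le1$, so that $a^2\omega\le1$. We distinguish two cases according to a threshold $\varepsilon_0>0$, which will not depend on $\kappa$.

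**Case 1: $N<\infty$ and $\varepsilon\le\varepsilon_0$.** Let $C_0\ge1$ be the constant in (10) for $r_+=3$ and $r_-=N$. Put
$$L=\frac1{4C_0},\qquad T=\frac L{\omega\varepsilon^N}\le L(2\kappa)^{-N}c^{N-1}.$$
Start at time $0$ from $(z,\eta,\hat v)=(z^0,1,0)$. For small $\varepsilon_0$, $a$ and $c$, estimate (10) keeps the solution within distance less than one of this point on $[0,T]$. In particular, it stays in $\mathcal Q$.

Apply (14) to (19), with $(q,\varepsilon)$ in place of $(p,a)$. Along the solution, $b$ and $b\Gamma$ have time derivatives of size $O(1/a)$. Integrating the term $a\omega p'$ by parts shows that both $\xi(T)-\xi(0)$ and $\int_0^T\Gamma\dot\xi$ are $O(a+T)$. Hence
$$|z(T)-z^0|+|\eta(T)-1-L|\le C_0'\varepsilon_0+C(a+T),$$
with $C_0'$ independent of $\kappa$. By convexity,
$$2\sqrt{1+(1+L)^2}\ge2\sqrt2+\sqrt2L=|y(0)|+\sqrt2L.$$
Choosing first $\varepsilon_0$, and then $a^*$ and $c$, sufficiently small gives $|y(T)|\ge|y(0)|+L$.

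**Case 2: $\varepsilon\ge\varepsilon_0$.** If $N=\infty$, take $\varepsilon_0=1$ and $c\le2\kappa$, so that only this case occurs. Here $a\omega\le2\kappa/\varepsilon_0$.

Start from $(z^0,0,0)$ at a time $t_0\ge0$ with $p_1(\omega t_0)=1$, and put $s=K(t-t_0)$. On $\mathcal Q$, equations (7) and (19) give
$$\Big|\frac{dX}{ds}\Big|\le C_0''+Ca,\qquad\frac{dz_1}{ds}\ge k_1\cos(k_1s/\varepsilon)-Ca,$$
with $C_0''$ independent of $\kappa$. Let $s_0=\min\{\varepsilon_0/k_1,\ 1/(2C_0''+2)\}$. For small $a$, the solution stays in $\mathcal Q$ for $0\le s\le s_0$, and there $dz_1/ds\ge k_1/4$. At $s=s_0$ we obtain
$$|y|\ge z_1\ge|y(t_0)|+k_1s_0/4.$$

In both cases the initial state has norm less than $3$, and $|e|$ increases by a positive amount independent of $\kappa$, $a$ and $\omega$. Any $\delta$ smaller than these amounts violates (3). ∎
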